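\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.5cm]{geometry}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\numberwithin{equation}{section}
\newcommand{\dd}{\mathrm d}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\TT}{\mathsf T}
\newcommand{\OO}{\mathcal O}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\pto}{\stackrel{p}{\longrightarrow}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}

\begin{document}
\title[Brownian bridge limits of adaptive cusum tests]
{A short proof of the Brownian bridge limits of adaptive cusum tests for discretely observed ergodic diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tonaki, Kaino and Uchida introduced three cusum statistics for changes in the diffusion and drift parameters of an ergodic diffusion, and showed that each converges under the null hypothesis to the supremum of the norm of a Brownian bridge. We derive all three limits from one first-order identity. The estimator is removed from the martingale term by Morrey's inequality, which replaces Taylor expansions of high order. The extra smoothness and sampling conditions previously imposed on the score-type drift test turn out to be unnecessary. The same identity gives the consistency of the tests.
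\end{abstract}

\maketitle

\section{Introduction}
Let $X$ be the $\RR^d$-valued solution of
\begin{align}\label{sde}
\dd X_t=b(X_t,\beta)\dd t+a(X_t,\alpha)\dd W_t,\qquad X_0=x_0,
\end{align}
driven by a standard Wiener process $W$ in $\RR^d$. The vector $b$ and the $d\times d$ matrix $a$ are given functions. The parameter $\theta=(\alpha,\beta)$ ranges over a compact set $\Theta=\Theta_A\times\Theta_B\subset\RR^p\times\RR^q$, and its true value $\theta_0=(\alpha_0,\beta_0)$ is an interior point. The process is recorded at the times $t_i=ih$, $0\le i\le n$, where $h=h_n\to0$ and $nh\to\infty$. From these data one wants to decide whether $\alpha$ has changed and, if it has not, whether $\beta$ has.

Cusum tests for the diffusion parameter from discrete data were given by De Gregorio and Iacus (2008), Song and Lee (2009), Lee (2011) and Song (2020). Negri and Nishiyama (2017) obtained a joint test for both parameters from a general theorem on $Z$-estimators, in which uniform convergence of the derivative of the score process is a hypothesis. Tonaki, Kaino and Uchida (2020), cited below as TKU, test the two parameters separately and allow arbitrary estimators with the usual rates. Their main result, Theorems 1--3 of TKU with the corollary that follows them, identifies the null limits of one statistic for $\alpha$ and two for $\beta$.

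The proof in TKU treats the statistics one at a time, with three applications of a martingale limit theorem and fifteen remainder estimates. Its chief obstacle is that a martingale sum ceases to be a martingale when an estimator is substituted into it. For the score-type drift statistic, TKU expand in $\beta$ to order $m$ and bound the remainder term by term. This gives an error of size $\sqrt n\,(nh)^{-m/2}$, and so they require one of the following:
\begin{enumerate}
\item[(i)] for some $m\ge3$, the drift has $m+1$ derivatives in $\beta$ and $nh^{m/(m-1)}\to\infty$;
\item[(ii)] all $\beta$-derivatives of the drift of some order vanish.
\end{enumerate}
Conditions of the same kind remain in the later work of Tonaki and Uchida (2021).

Our proof rests on two observations. First, all three statistics are cusums of weighted regression residuals, so that one computation serves for all of them. Second, the martingale term need not be expanded. Its oscillation over a parameter ball of radius $\rho$ is of order $\rho$, uniformly in $n$, and therefore any consistent estimator may be substituted into it. The remaining effect of estimation is asymptotically linear in time, and the cusum cancels it. Neither (i) nor (ii) is used.

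The tools are known ones. The cancellation of the linear term is the classical mechanism of score-based change point tests; see Horv\'ath and Parzen (1994), Hjort and Koning (2002) and Negri and Nishiyama (2017). It is also used in TKU. Combining a Sobolev embedding with Burkholder's inequality is a standard device of quasi-likelihood analysis; see Yoshida (2011) and Uchida and Yoshida (2012). Our contribution is to bring the three statistics into a form where this device, applied on small balls and uniformly over partial sums, replaces the expansions.

Section 2 states the theorems and compares their hypotheses with those of TKU. Two examples follow in Section 3. Section 4 contains the proofs.

\section{Main results}
Write $y^{\otimes2}=yy^\TT$, $A=a^{\otimes2}$ and $\Delta X_i=X_{t_i}-X_{t_{i-1}}$. Vectors and matrices carry the Euclidean norm, and $1_d=(1,\dots,1)^\TT$. For a function $\phi(x,\theta)$ we put $\phi_{i-1}(\theta)=\phi(X_{t_{i-1}},\theta)$. We say that $\phi\in C_\uparrow^{k,\ell}$ if the derivatives $\partial_\theta^j\partial_x^i\phi$ with $0\le i\le k$ and $0\le j\le\ell$ are continuous and bounded by $C(1+\|x\|)^C$ on $\RR^d\times\Theta$ for some $C$. The conditions on the model are these.
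\begin{enumerate}
\item[\textbf{[A1]}] $a$ and $b$ are Lipschitz in $x$, uniformly in $\theta$.
\item[\textbf{[A2]}] $\sup_t\EE_\theta\|X_t\|^r<\infty$ for every $r\ge0$ and every $\theta$.
\item[\textbf{[A3]}] $\inf_{x,\alpha}\det A(x,\alpha)>0$.
\item[\textbf{[A4]}] $a,b\in C_\uparrow^{2,2}$.
\item[\textbf{[A5]}] For each $\theta$ the process is ergodic, and its invariant law $\mu_\theta$ has moments of all orders. Thus, for continuous $\chi$ of polynomial growth,
\[
\frac1t\int_0^t\chi(X_u)\dd u\pto\mu_\theta(\chi):=\int\chi\,\dd\mu_\theta\qquad(t\to\infty).
\]
\end{enumerate}
They are the conditions of TKU, except that TKU ask for $C_\uparrow^{4,2}$ in \textbf{[A4]}.

Estimators $\hat\theta_n=(\hat\alpha_n,\hat\beta_n)$ take values in $\Theta$. As in the proofs of TKU, the null hypothesis $H_0$ means that \eqref{sde} holds with the single value $\theta_0$ throughout $[0,nh]$. We denote by $\boldsymbol B_\ell^0$ a standard Brownian bridge in $\RR^\ell$, and for a sequence $y_1,\dots,y_n$ we set
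\[
\mathcal C_k(y)=\sum_{i=1}^ky_i-\frac kn\sum_{i=1}^ny_i .
\]

\subsection{Test for the diffusion parameter}
The first statistic of TKU, which extends one of Lee (2011), is
\[
T_n^\alpha=\frac1{\sqrt{2dn}}\max_{1\le k\le n}|\mathcal C_k(\hat\eta)|,\qquad
\hat\eta_i=\tr\Bigl(A_{i-1}^{-1}(\hat\alpha_n)\frac{(\Delta X_i)^{\otimes2}}h\Bigr).
\]
Any estimator with the following property may be used.
\begin{enumerate}
\item[\textbf{[A6]}] $\sqrt n(\hat\alpha_n-\alpha_0)=O_p(1)$.
\end{enumerate}

\begin{thm}\label{th1}
Let $H_0$ and \textbf{[A1]}--\textbf{[A6]} hold, and let $nh^2\to0$. Then
\[
T_n^\alpha\dto\sup_{0\le s\le1}|\boldsymbol B_1^0(s)|.
\]
\end{thm}

\subsection{Tests for the drift parameter}
Put
\begin{align*}
\hat\xi_i&=1_d^\TT a_{i-1}^{-1}(\hat\alpha_n)\bigl(\Delta X_i-hb_{i-1}(\hat\beta_n)\bigr),\\
\hat\zeta_i&=\partial_\beta b_{i-1}(\hat\beta_n)^\TT A_{i-1}^{-1}(\hat\alpha_n)\bigl(\Delta X_i-hb_{i-1}(\hat\beta_n)\bigr).
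\end{align*}
With $\Gamma=(\partial_\beta b)^\TT A^{-1}\partial_\beta b$, let $\mathcal I_n=n^{-1}\sum_{i=1}^n\Gamma_{i-1}(\hat\theta_n)$ and $\mathcal I=\mu_{\theta_0}(\Gamma(\cdot,\theta_0))$. The two drift statistics of TKU are
\[
T_{1,n}^\beta=\frac1{\sqrt{dnh}}\max_{1\le k\le n}|\mathcal C_k(\hat\xi)|,\qquad
T_{2,n}^\beta=\frac1{\sqrt{nh}}\max_{1\le k\le n}\bigl\|\mathcal I_n^{-1/2}\mathcal C_k(\hat\zeta)\bigr\|.
\]
Here the requirement on the estimators is
\begin{enumerate}
\item[\textbf{[A7]}] $\hat\alpha_n\pto\alpha_0$ and $\sqrt{nh}(\hat\beta_n-\beta_0)=O_p(1)$.
\end{enumerate}

\begin{thm}\label{th2}
Let $H_0$, \textbf{[A1]}--\textbf{[A5]} and \textbf{[A7]} hold, and let $nh^3\to0$. Then
\[
T_{1,n}^\beta\dto\sup_{0\le s\le1}|\boldsymbol B_1^0(s)|.
\]
\end{thm}

\begin{thm}\label{th3}
If the hypotheses of Theorem \ref{th2} hold and $\mathcal I$ is invertible, then
\[
T_{2,n}^\beta\dto\sup_{0\le s\le1}\|\boldsymbol B_q^0(s)\|.
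\]
\end{thm}

\begin{rmk}
Theorems \ref{th1}--\ref{th3} contain Theorems 1--3 of TKU and their corollary, where the invertibility of $\mathcal I$ is tacit. For the drift tests, TKU assume $nh^2\to0$ and $\sqrt n$-consistency of $\hat\alpha_n$. For $T_{2,n}^\beta$ they also assume (i) or (ii) of Section 1. In addition, the proof of their Lemma 4 uses $nh^r\to\infty$ for some $r>1$, which fails for $h=(\log n)/n$. Our argument covers such sampling schemes too.
\end{rmk}

\subsection{The tests under a change}
The results of this subsection are by-products of the proof. Fix $0<t^*<1$ and put $k^*=[nt^*]$. Suppose that the parameter equals $\theta_1^*=(\alpha_1^*,\beta_1^*)$ up to time $k^*h$ and $\theta_2^*=(\alpha_2^*,\beta_2^*)$ afterwards. Write $\mu_j=\mu_{\theta_j^*}$. The process now depends on $n$, and the first condition below is the form that \textbf{[A2]} and \textbf{[A5]} take for it.
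\begin{enumerate}
\item[\textbf{[B1]}] $\sup_n\sup_{t\le nh}\EE\|X_t\|^r<\infty$ for every $r\ge0$. For $0\le s\le1$ and continuous $\chi$ of polynomial growth,
\[
\frac1{nh}\int_0^{snh}\chi(X_t)\dd t\pto\Lambda_s(\chi):=(s\wedge t^*)\mu_1(\chi)+(s-t^*)^+\mu_2(\chi).
\]
\item[\textbf{[B2]}] $\hat\theta_n\pto\bar\theta=(\bar\alpha,\bar\beta)$, where $\bar\theta$ is interior to $\Theta$ or $\Theta$ is convex.
\end{enumerate}
For $j=1,2$, define
\begin{align*}
F_j&=\int\tr\bigl(A^{-1}(x,\bar\alpha)A(x,\alpha_j^*)\bigr)\dd\mu_j(x),\\
G_j&=\int1_d^\TT a^{-1}(x,\bar\alpha)\bigl(b(x,\beta_j^*)-b(x,\bar\beta)\bigr)\dd\mu_j(x),\\
H_j&=\int\partial_\beta b(x,\bar\beta)^\TT A^{-1}(x,\bar\alpha)\bigl(b(x,\beta_j^*)-b(x,\bar\beta)\bigr)\dd\mu_j(x).
\end{align*}

\begin{thm}\label{th4}
Let \textbf{[A1]}--\textbf{[A5]}, \textbf{[B1]} and \textbf{[B2]} hold. Then $T_n^\alpha\pto\infty$ if $F_1\ne F_2$, and $T_{1,n}^\beta\pto\infty$ if $G_1\ne G_2$. If $H_1\ne H_2$ and $\mathcal I_n$ is invertible with probability tending to one, then $T_{2,n}^\beta\pto\infty$.
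\end{thm}

\begin{rmk}
The consistency theorems of TKU do not list \textbf{[B1]} or the proviso in \textbf{[B2]}. Their proofs do use moment bounds and ergodic averages on both sides of the change, and they integrate along the segment from $\bar\theta$ to $\hat\theta_n$. We have made these assumptions explicit. Theorem \ref{th4} needs no rate for the estimators, and neither (i) nor (ii).
\end{rmk}

One may also ask whether Theorem \ref{th1} survives when $\alpha$ is constant but $\beta$ changes. The answer depends on the row vectors $J_j=\int\partial_\alpha\log\det A(x,\alpha_0)\dd\mu_j(x)$.

\begin{prop}\label{pr5}
Let $\alpha_1^*=\alpha_2^*=\alpha_0$, let \textbf{[A1]}--\textbf{[A6]} and \textbf{[B1]} hold, and let $nh^2\to0$. If $J_1=J_2$, the conclusion of Theorem \ref{th1} holds. If $J_1\ne J_2$, it fails for the estimator $\hat\alpha_n+v/\sqrt n$ with a suitable $v\in\RR^p$, although this estimator also satisfies \textbf{[A6]}.
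\end{prop}

\section{Examples}
First take $d=1$, $\Theta_A\subset(0,\infty)$ and
\[
\dd X_t=\bigl(-X_t+\sin(X_t-\beta)\bigr)\dd t+\alpha\,\dd W_t,\qquad h=\frac{\log n}n .
\]
The drift is a bounded smooth perturbation of $-x$, and \textbf{[A1]}--\textbf{[A5]} hold. Since $\mu_{\theta_0}$ has a density, $\mathcal I=\alpha_0^{-2}\int\cos^2(x-\beta_0)\dd\mu_{\theta_0}(x)>0$. Theorem \ref{th3} therefore applies to any estimators satisfying \textbf{[A7]}, while both (i) and (ii) fail.

Next we illustrate Proposition \ref{pr5}. If $a(x,\alpha)=\sigma(x)c(\alpha)$ with square matrices $\sigma$ and $c$, then $\partial_\alpha\log\det A$ does not depend on $x$, so $J_1=J_2$. This agrees with the Ornstein--Uhlenbeck simulations of TKU, where $T_n^\alpha$ keeps its level under a change of drift. For the opposite case, take
\[
\dd X_t=(\beta-X_t)\dd t+e^{\alpha\sin X_t}\dd W_t,\qquad \alpha_0=0,\quad\beta_1^*=0,\quad\beta_2^*=\pi/2 .
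\]
Then $X_t=\tilde X_t+\frac\pi2\bigl(1-e^{-(t-k^*h)^+}\bigr)$, where $\dd\tilde X_t=-\tilde X_t\dd t+\dd W_t$. The ergodicity and moment bounds of $\tilde X$ give \textbf{[B1]} with $\mu_j=N(\beta_j^*,1/2)$. Here $J_1=0$ and $J_2=2e^{-1/4}$. Hence the constancy of $\beta$ cannot be dropped from Theorem \ref{th1} in general.

\section{Proofs}
Let $\EE_{i-1}$ denote conditional expectation given $\sigma(W_t:t\le t_{i-1})$. For random variables $U$ indexed by $n$, by $i\le n$ and possibly by $t\in[t_{i-1},t_i]$, we write $U=\OO(\delta_n)$ if
\[
(\EE\|U\|^r)^{1/r}\le C_r\delta_n\quad\text{for every }r\ge1,
\]
with $C_r$ independent of the indices. Such bounds multiply, are preserved by $\EE_{i-1}$, and imply $n^{-1}\sum_i\|U_i\|=O_p(\delta_n)$. By \textbf{[A2]}, $\sup_\theta\|\phi(X_t,\theta)\|=\OO(1)$ for $\phi\in C_\uparrow^{0,0}$. By \textbf{[A3]}, \textbf{[A4]} and Cramer's rule, $a^{-1}$ and $A^{-1}$ belong to $C_\uparrow^{2,2}$.

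In what follows $\hat\theta_n\pto\bar\theta$, with $\bar\theta=\theta_0$ under $H_0$. If $\bar\theta$ is an interior point, we restrict the variable $\theta$ to a product of closed balls around it. This changes $\hat\theta_n$ only on an event of vanishing probability. We may therefore take $\Theta$ to be convex.

Besides It\^o calculus, we quote two textbook facts about arrays of vector-valued martingale differences $e_i=e_{n,i}=\OO(1)$. The inequalities of Doob and Burkholder (Hall and Heyde, 1980, Theorems 2.2 and 2.10), followed by Jensen's inequality, give
\begin{align}\label{burk}
\EE\max_{k\le n}\Bigl\|\frac1{\sqrt n}\sum_{i=1}^ke_i\Bigr\|^r\le C_r\max_{i\le n}\EE\|e_i\|^r\qquad(r\ge2).
\end{align}
The second fact is the martingale invariance principle (Jacod and Shiryaev, 2003, Theorem VIII.3.33), whose Lindeberg condition follows from the bounded fourth moments. It states that, for a constant matrix $V$,
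\begin{align}\label{fclt}
\frac1n\sum_{i=1}^{[ns]}\EE_{i-1}[e_i^{\otimes2}]\pto sV\ \text{ for all }s\in[0,1]
\quad\Longrightarrow\quad
\frac1{\sqrt n}\sum_{i=1}^{[n\cdot]}e_i\dto V^{1/2}\boldsymbol B
\end{align}
in the Skorohod space on $[0,1]$, where $\boldsymbol B$ is a standard Brownian motion.

The three lemmas below assume $H_0$ and \textbf{[A1]}--\textbf{[A5]}. The first collects familiar one-step estimates, as in Kessler (1997). Let $Z_i=(W_{t_i}-W_{t_{i-1}})/\sqrt h$.

\begin{lem}\label{lem1}
With all coefficients evaluated at $\theta_0$,
\[
\Delta X_i=\sqrt h\,a_{i-1}Z_i+\OO(h),\quad
\EE_{i-1}[\Delta X_i]=hb_{i-1}+\OO(h^2),\quad
\EE_{i-1}[(\Delta X_i)^{\otimes2}]=hA_{i-1}+\OO(h^2).
\]
\end{lem}

\begin{proof}
By the Minkowski and Burkholder--Davis--Gundy inequalities, integration over $[t_{i-1},t]$ multiplies an $\OO$-bound by $h$ for a time integral and by $\sqrt h$ for an It\^o integral. Hence $X_t-X_{t_{i-1}}=\OO(\sqrt h)$. With $N_i=\int_{t_{i-1}}^{t_i}a(X_t)\dd W_t$, condition \textbf{[A1]} then gives
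\[
\Delta X_i=hb_{i-1}+N_i+\OO(h^{3/2}),\qquad N_i=\sqrt h\,a_{i-1}Z_i+\OO(h).
\]
This proves the first claim. Since $\EE_{i-1}[N_i]=0$, it also yields, with It\^o's isometry,
\[
\EE_{i-1}[(\Delta X_i)^{\otimes2}]=\int_{t_{i-1}}^{t_i}\EE_{i-1}[A(X_t)]\dd t+\OO(h^2).
\]
Moreover $\EE_{i-1}[\Delta X_i]=\int_{t_{i-1}}^{t_i}\EE_{i-1}[b(X_t)]\dd t$. If $\psi$ is an entry of $A$ or $b$, then $\psi\in C_\uparrow^{2,0}$, and It\^o's formula gives $\EE_{i-1}[\psi(X_t)]=\psi(X_{t_{i-1}})+\OO(h)$. The other two claims follow.
\end{proof}

\begin{lem}\label{lem2}
If $\phi\in C_\uparrow^{1,1}$ and $\chi=\phi(\cdot,\bar\theta)$, then
\[
\max_{k\le n}\Bigl\|\frac1n\sum_{i=1}^k\phi_{i-1}(\hat\theta_n)-\frac kn\mu_{\theta_0}(\chi)\Bigr\|\pto0 .
\]
\end{lem}

\begin{proof}
We may assume that $\phi$ is real. For $t\in[t_{i-1},t_i]$, the mean value theorem gives
\[
|\phi_{i-1}(\hat\theta_n)-\chi(X_t)|\le\|\hat\theta_n-\bar\theta\|\,\OO(1)+\OO(\sqrt h).
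\]
So the normalized sum equals $L_n(k/n)+o_p(1)$ uniformly in $k$, where $L_n(s)=(nh)^{-1}\int_0^{snh}\chi(X_t)\dd t$. By \textbf{[A5]}, $L_n(s)\pto s\mu_{\theta_0}(\chi)$ for each $s$. To see that this is uniform in $s$, treat $\chi^+$ and $\chi^-$ separately, so that $L_n$ is nondecreasing. The largest error on $[0,1]$ then exceeds the largest error on $\{0,1/m,\dots,1\}$ by at most $\mu_{\theta_0}(|\chi|)/m$, and $m$ is arbitrary.
\end{proof}

The next lemma takes the place of the Taylor expansions. Its first step is the usual proof of Morrey's inequality; compare Brezis (2011, Theorem 9.12).

\begin{lem}\label{lem3}
Let $f\in C_\uparrow^{0,1}$ be matrix-valued, let $\varepsilon_i=\OO(1)$ be martingale differences, and put $M_k(\theta)=n^{-1/2}\sum_{i=1}^kf_{i-1}(\theta)\varepsilon_i$. Then
\[
\max_{k\le n}\|M_k(\hat\theta_n)-M_k(\bar\theta)\|\pto0 .
\]
\end{lem}

\begin{proof}
Let $r=2(p+q)$, and let $\lambda$ be the uniform distribution on the convex set $K=\{\theta\in\Theta:\|\theta-\bar\theta\|\le\rho\}$. For $\theta\in K$ and $0<u\le1$, the map $v\mapsto\theta+u(v-\theta)$ sends $K$ into itself and has Jacobian $u^{r/2}$. H\"older's inequality and this change of variables give
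\begin{align*}
\Bigl\|M_k(\theta)-\int M_k\,\dd\lambda\Bigr\|
&\le2\rho\int_0^1\!\!\int\bigl\|\partial_\theta M_k(\theta+u(v-\theta))\bigr\|\,\lambda(\dd v)\,\dd u\\
&\le2\rho\int_0^1u^{-1/2}\dd u\;\|\partial_\theta M_k\|_{L^r(\lambda)}
=4\rho\,\|\partial_\theta M_k\|_{L^r(\lambda)}.
\end{align*}
For each fixed $v$, the sequence $\partial_\theta M_k(v)$ is a martingale in $k$. Hence, by Fubini's theorem and \eqref{burk},
\[
\EE\max_{k\le n}\sup_{\theta\in K}\|M_k(\theta)-M_k(\bar\theta)\|^r
\le(8\rho)^r\int\EE\max_{k\le n}\|\partial_\theta M_k(v)\|^r\lambda(\dd v)\le C\rho^r,
\]
with $C$ independent of $n$ and $\rho$. The maximum in the statement thus exceeds $\delta>0$ with probability at most $C(\rho/\delta)^r+P(\hat\theta_n\notin K)$. Let $n\to\infty$ and then $\rho\to0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorems \ref{th1}--\ref{th3}}]
For each statistic, choose a response $Y_i$, a scale $c_n$, a parameter $\gamma$, a regression function $g(x,\gamma)$ and a linear map $f(x,\theta)$ from the following table.
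\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|ccccc|c}
&Y_i&c_n&\gamma&g&f(x,\theta)y&V_n\\\hline
T_n^\alpha&(\Delta X_i)^{\otimes2}/h&1&\alpha&A&\tr(A^{-1}y)&2d\\
T_{1,n}^\beta&\Delta X_i/\sqrt h&\sqrt h&\beta&b&1_d^\TT a^{-1}y&d\\
T_{2,n}^\beta&\Delta X_i/\sqrt h&\sqrt h&\beta&b&(\partial_\beta b)^\TT A^{-1}y&\mathcal I_n
\end{array}
\]
The first row does not involve $\beta$, and there we set $\hat\beta_n=\beta_0$. In all rows $f$ and $\partial_\gamma g$ belong to $C_\uparrow^{1,1}$, and the hypotheses give
\[
\hat\theta_n\pto\theta_0,\qquad u_n:=\sqrt n\,c_n(\hat\gamma_n-\gamma_0)=O_p(1),\qquad\sqrt n\,c_nh\to0 .
\]
Define
\[
S_k=\frac1{\sqrt n}\sum_{i=1}^kf_{i-1}(\hat\theta_n)\bigl(Y_i-c_ng_{i-1}(\hat\gamma_n)\bigr).
\]
The summands are $\hat\eta_i-d$, $\hat\xi_i/\sqrt h$ and $\hat\zeta_i/\sqrt h$, respectively. Since $\mathcal C_k$ vanishes on constant sequences, each statistic equals
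\begin{align}\label{stat}
\max_{k\le n}\Bigl\|V_n^{-1/2}\Bigl(S_k-\frac knS_n\Bigr)\Bigr\|.
\end{align}

\textit{Removal of the estimators.}
Let $\varepsilon_i=Y_i-\EE_{i-1}[Y_i]$. Lemma \ref{lem1} shows that $\varepsilon_i=\OO(1)$ and $Y_i=c_ng_{i-1}(\gamma_0)+\varepsilon_i+\OO(c_nh)$. With $M_k$ as in Lemma \ref{lem3}, we therefore have, uniformly in $k$,
\begin{align}\label{key}
S_k=M_k(\hat\theta_n)-\frac{c_n}{\sqrt n}\sum_{i=1}^kf_{i-1}(\hat\theta_n)\bigl(g_{i-1}(\hat\gamma_n)-g_{i-1}(\gamma_0)\bigr)+O_p(\sqrt n\,c_nh).
\end{align}
The subtracted term is exactly $n^{-1}\sum_{i=1}^k\phi_{i-1}(\hat\theta_n)u_n$, where
\[
\phi(x,\theta)=f(x,\theta)\int_0^1\partial_\gamma g\bigl(x,\gamma_0+w(\gamma-\gamma_0)\bigr)\dd w
\]
belongs to $C_\uparrow^{1,1}$. Lemmas \ref{lem2} and \ref{lem3} now give $S_k=M_k(\theta_0)-\frac kn\mu_{\theta_0}(\phi(\cdot,\theta_0))u_n+o_p(1)$. The term linear in $k$ cancels in the cusum, so that, uniformly in $k$,
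\begin{align}\label{cancel}
S_k-\frac knS_n=M_k(\theta_0)-\frac knM_n(\theta_0)+o_p(1).
\end{align}

\textit{The limit of the martingale.}
Evaluate all coefficients at $\theta_0$. By the first claim of Lemma \ref{lem1}, $f_{i-1}Y_i$ equals, up to $\OO(\sqrt h)$,
\[
\|Z_i\|^2,\qquad1_d^\TT Z_i,\qquad(\partial_\beta b_{i-1})^\TT A_{i-1}^{-1}a_{i-1}Z_i
\]
in the three rows. The vector $Z_i$ is standard normal and independent of the past. Hence the conditional covariance of $f_{i-1}\varepsilon_i$ is $2d$, $d$ or $\Gamma_{i-1}$, again up to $\OO(\sqrt h)$. By Lemma \ref{lem2}, the premise of \eqref{fclt} holds for $e_i=f_{i-1}\varepsilon_i$ with $V=2d$, $d$ or $\mathcal I$. The same lemma gives $V_n\pto V$. Consequently $V_n^{-1/2}M_{[n\cdot]}(\theta_0)\dto\boldsymbol B$. By \eqref{cancel} and the continuous mapping theorem, \eqref{stat} converges in law to $\sup_s\|\boldsymbol B(s)-s\boldsymbol B(1)\|$, as claimed.
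\end{proof}

For the last two proofs, note that the lemmas remain valid under \textbf{[B1]}, with the same proofs and two changes of statement. In Lemma \ref{lem1}, $\theta_0$ stands for the value in force on $(t_{i-1},t_i]$, which is well defined because the change occurs at a sampling time. In Lemma \ref{lem2}, $\frac kn\mu_{\theta_0}(\chi)$ becomes $\Lambda_{k/n}(\chi)$.

\begin{proof}[\textbf{Proof of Theorem \ref{th4}}]
Identity \eqref{key} holds with $\gamma_0$ replaced by $\gamma_1^*$ for $i\le k^*$ and by $\gamma_2^*$ for $i>k^*$. Divide it by $\sqrt n\,c_n$, which tends to infinity. The last term becomes $O_p(h)$. The martingale term tends to zero, since $\max_k\|M_k(\hat\theta_n)\|=O_p(1)$ by Lemma \ref{lem3} and \eqref{burk}. Applying Lemma \ref{lem2} to $f(x,\theta)(g(x,\gamma_j^*)-g(x,\gamma))$ for $j=1,2$, we get
\[
\frac{S_{k^*}}{\sqrt n\,c_n}\pto t^*m_1,\qquad\frac{S_n-S_{k^*}}{\sqrt n\,c_n}\pto(1-t^*)m_2,
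\]
where $m_j$ is $F_j-d$, $G_j$ or $H_j$ according to the row. Therefore
\[
\frac1{\sqrt n\,c_n}\Bigl(S_{k^*}-\frac{k^*}nS_n\Bigr)\pto t^*(1-t^*)(m_1-m_2)\ne0 .
\]
As $\|V_n^{-1/2}y\|\ge\|y\|/\|V_n\|^{1/2}$ and $V_n=O_p(1)$, the statistic \eqref{stat} tends to infinity in probability.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{pr5}}]
Use the first row of the table. Since $\alpha$ is constant, \eqref{key} and the convergence $M_{[n\cdot]}(\theta_0)\dto\sqrt{2d}\,\boldsymbol B$ are unaffected by the change in $\beta$. Here $\phi(x,\theta_0)=\partial_\alpha\log\det A(x,\alpha_0)$, so $\Lambda_s(\phi(\cdot,\theta_0))=sJ_2+(s\wedge t^*)(J_1-J_2)$. With $s=k/n$, relation \eqref{cancel} is replaced by
\[
S_k-sS_n=M_k(\theta_0)-sM_n(\theta_0)-(s\wedge t^*-st^*)(J_1-J_2)u_n+o_p(1).
\]
If $J_1=J_2$, we conclude as before. Otherwise replace $\hat\alpha_n$ by $\hat\alpha_n+v/\sqrt n$, which lies in $\Theta_A$ with probability tending to one. Then $u_n$ becomes $u_n+v$, and the choice $k=k^*$ gives
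\[
\sqrt{2d}\,T_n^\alpha\ge t^*(1-t^*)|(J_1-J_2)v|-U_n-o_p(1),
\]
where $U_n=O_p(1)$ does not depend on $v$. For $|(J_1-J_2)v|$ large enough, $T_n^\alpha$ eventually exceeds the median of $\sup_s|\boldsymbol B_1^0(s)|$ with probability at least $3/4$. So it cannot have that limit law.
\end{proof}

\end{document}
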